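# A Parity Criterion for the Stability of Manipulations in Equilibrium Models with Hidden Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A manipulation can make a stable system unstable, in which case the predictions of its equilibrium model need never be attained. We determine what the equilibrium equations imply about this danger. We assume that each equation is assigned to a variable, and that it is the rest condition of a time-invariant, locally Lipschitz mechanism whose private hidden state is uniquely determined at rest. For linear equations we characterize the sets of manipulations that can be exactly the stable ones. There are only two restrictions: stability is decided one feedback component at a time, and the determinants of the stable components satisfy a parity condition. Every pattern that meets these restrictions is produced by a single system, in which the stable manipulations are globally exponentially stable whatever values they impose. For nonlinear equations the characterization holds locally, among manipulations with nonsingular Jacobian. The mechanisms we construct are not differentiable at rest, and a four-variable example shows that for exponential stability this cannot be avoided.

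## 1 Introduction

An equilibrium causal model predicts the effect of an action by replacing some of its equations and solving the others. The prediction is useful only if the manipulated system settles at the new solution. Dash and Druzdzel [2002] showed that this can fail in the simplest physical systems. They gave a necessary condition for stability, the Structural Stability Principle. They also asked under what circumstances a manipulation causes an instability, and what general relations hold between dynamic models and their equilibrium counterparts.

We answer the first question as far as it can be answered from the equilibrium equations. The subject is a single system whose mechanisms stay the same from one manipulation to the next, so the manipulations cannot be studied separately. Let $A$ be the coefficient matrix of a linear model. A manipulation splits the free variables into strongly connected components. We prove that every dynamics behind the model, in the sense of Definition 3, determines signs $s_j=\pm1$ such that every stable component $C$ satisfies

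$$\Big(\prod_{j\in C}s_j\Big)\det(-A_C)>0. \tag{1}$$

Our main result is the converse. Choose any signs, and any family of components satisfying (1). Then one system with exactly the given equilibrium equations makes the chosen components stable and all others unstable. For nonlinear equations the same holds near an equilibrium, for components with nonzero determinant.

Condition (1) is classical in spirit. For one system it is the determinant condition of Samuelson's [1947] correspondence principle. For linear controllers with loops taken out of service it appears in process control [Niederlinski, 1971; Grosdidier *et al.*, 1985; Campo and Morari, 1994]. The closest converses known to us use linear dynamics and need further hypotheses, such as the nested minors of Fisher and Fuller [1958]. Our Theorem 2 shows that linear dynamics, of any order, cannot give the full converse. Periodic controllers can stabilize many plants at once [Khargonekar *et al.*, 1985], but they need a clock that never comes to rest.

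In the causal literature, stability under manipulation is generally assumed, or checked in a given dynamic model [Mooij *et al.*, 2013; Blom and Mooij, 2023; Desai *et al.*, 2026]. Structural control theory asks whether a graph supports one stable linear system, with freely chosen coefficients [Belabbas, 2013; Poças *et al.*, 2026; Belabbas *et al.*, 2026]. Here the equations are fixed, and as many as $2^n-1$ systems must share their mechanisms.

The construction draws on three earlier ideas. Decentralized controllers can signal through the system they control [Kobayashi *et al.*, 1978]. The trajectory of one node can reveal those of the nodes upstream [Joly, 2012]. A function of the recent past can be approximated by linear filters followed by a static nonlinearity [Boyd and Chua, 1985]. We prove the versions of these that we need.

Section 2 defines models and their realizations, and Section 3 gives examples. Section 4 describes the mechanism used in the construction. Section 5 contains the theorems, and Section 6 discusses them.

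Throughout, $V=\{1,\dots,n\}$. We write $|\cdot|$ for the maximum norm and its operator norm, and $\|\cdot\|$ for the supremum norm of a function. For $W\subseteq V$, $A_W$ is the principal submatrix on $W$, and $s_W=\prod_{j\in W}s_j$.

## 2 Equilibrium Models and Their Dynamics

### 2.1 Equations and Manipulations

**Definition 1 (equilibrium model)** *An equilibrium model is a list of $C^1$ functions $F_j:\mathbb R^V\to\mathbb R$, $j\in V$, with a common zero $x^*$. The parents $\mathrm{Pa}(j)$ are the variables other than $x_j$ on which $F_j$ depends. We put $A=DF(x^*)$ and assume that $A_{ji}\ne0$ for $i\in\mathrm{Pa}(j)$. The model is linear if every $F_j$ is affine.*

The equation $F_j=0$ belongs to the mechanism that moves $x_j$, and we call $F_j(x)$ its *residual*. The equation need not contain $x_j$. Thus the assignment of equations to variables need not be the one found by causal ordering, and models that violate the Manipulation Postulate of Dash and Druzdzel [2002] are included.

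A *manipulation* holds some variables fixed and deletes their equations. We name it by the nonempty set $W$ of variables that it leaves **free**, so $W=V$ is the unmanipulated system. Put $\delta_W=\det(-A_W)$, and call $W$ *regular* if $\delta_W\neq0$.

Let $G$ be the graph with an arc $i\to j$ for each $i\in\mathrm{Pa}(j)$. A *feedback set* is a nonempty set inducing a strongly connected subgraph; singletons count. The *components* of $W$ are its maximal feedback subsets. The determinant $\delta_W$ is the product of $\delta_C$ over these components.

**Definition 2 (balanced family)** *A family $\mathcal C$ of feedback sets is balanced if there is $s\in\{\pm1\}^V$ with $s_C\delta_C>0$ for all $C\in\mathcal C$.*

Multiplying an equation by a nonzero constant does not change which families are balanced.

### 2.2 Realizations

**Definition 3 (realization)** *A realization gives each $j$ a hidden state $w_j\in\mathbb R^{k_j}$, $k_j\ge0$, and a locally Lipschitz mechanism*

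$$(\dot x_j,\dot w_j)=\Phi_j(x_j,w_j,x_{\mathrm{Pa}(j)}).$$

*For some continuous function $\psi_j$, the mechanism must satisfy*

$$\Phi_j=0\iff F_j(x)=0\ \text{ and }\ w_j=\psi_j(x_j,x_{\mathrm{Pa}(j)}).$$

The hidden state may hold derivatives of $x_j$, or variables below the resolution of the model. A manipulation removes the mechanisms of the variables it fixes. All realizations of a model have the same equilibrium values of $x$ under every manipulation.

**Definition 4 (stability profile)** *A manipulation $W$ is stable in a realization if, with the other variables held at their values in $x^*$, the equilibrium over $x_W^*$ is asymptotically stable. Otherwise it is unstable. The stability profile is the set of stable regular manipulations.*

In a linear model, a manipulation that is not regular has no isolated equilibrium and is never stable. The profile is then the set of all stable manipulations.

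## 3 Examples

The claims in this section follow from the theorems of Section 5.

### 3.1 The Ideal Gas

Consider the piston of Dash and Druzdzel [2002], with height $h$, velocity $v$, pressure $P$ and upward force $f$. Linearize, set the constants to one, and let pressure and force have response times. The residuals are

$$F_h=v,\qquad F_v=f,\qquad F_P=-P-h,\qquad F_f=P-f .$$

The feedback sets are $V$ and the singletons. We have $\delta_V=\delta_{\{P\}}=\delta_{\{f\}}=1$ and $\delta_{\{h\}}=\delta_{\{v\}}=0$. Fixing the force leaves $\{h\}$ as a component, so it is unstable in every realization. Pinning the piston leaves only $P$ and $f$ free, and this can be stable together with the unmanipulated system.

### 3.2 An Instability That Cannot Be Located

Take the structural equations

$$x_1=2x_2+x_3,\qquad x_2=x_1+x_3,\qquad x_3=-x_1-x_2,$$

with each residual equal to the right side minus the left. Fixing one variable leaves a feedback loop with a unique equilibrium. The three determinants are $\delta_{\{1,2\}}=-1$ and $\delta_{\{1,3\}}=\delta_{\{2,3\}}=2$. If we multiply the three instances of (1), each sign occurs twice and we obtain $-4>0$. So at least one of these manipulations is unstable in every realization. Yet any two of them are stable in some realization.

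### 3.3 A Pattern That Linear Dynamics Cannot Produce

Let

$$\begin{aligned}F_1&=x_1+2x_2-x_4,& F_2&=-x_1-x_2-2x_3,\\ F_3&=-x_2+x_3+2x_4,& F_4&=-2x_1-x_3-x_4.\end{aligned}\tag{2}$$

The sets $\{1,2\}$, $\{3,4\}$, $\{1,2,3\}$ and $\{1,3,4\}$ all have $\delta=1$. Hence one realization makes all four exponentially stable. No linear realization does, however many hidden states it has.

## 4 A Mechanism with Memory

Each mechanism in the construction sees its parents only through its own residual $r_j=F_j(x)$. Its hidden state is $(p_j,q_j,\zeta_{j,1},\dots,\zeta_{j,N})$. Writing $\zeta_{j,0}=r_j$, its equations are

$$\begin{aligned}
\dot x_j&=N(p_j+\alpha_jr_j-x_j),\\
\dot p_j&=q_j+\varepsilon g_j^N(r_j),\\
\dot q_j&=r_j-q_j+u_j^N(\zeta_{j,0},\dots,\zeta_{j,N}),\\
\dot\zeta_{j,i}&=N(\zeta_{j,i-1}-\zeta_{j,i}),\qquad 1\le i\le N .
\end{aligned}\tag{3}$$

The function $g_j^N$ adds a small, finely oscillating *signature*, whose frequencies identify $j$ and whose amplitude gives $|r_j|$. The terms $\alpha_jr_j$ relay all signatures around the component. The chain $\zeta_j$ records the last unit of time of $r_j$. From this record the function $u_j^N$ recognizes which component it belongs to and what state that component is in. It then applies its share of a control law designed for that component.

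A constant residual carries no signature, and Definition 3 limits what the mechanism may do in response to one. The control law must therefore be switched on gradually as motion appears, without creating a new rest state on the way. This is where the sign of the determinant is used.

## 5 Theorems

We use two standard results about locally Lipschitz systems.

- An asymptotically stable equilibrium in $\mathbb R^m$ has index $(-1)^m$, where the index is the local Brouwer degree of the vector field [Krasnosel'skii and Zabreiko, 1984, §52].
- If the origin is asymptotically stable for $\dot a=f(a)$ and for $\dot b=g(0,b)$, then it is asymptotically stable for the cascade $\dot a=f(a)$, $\dot b=g(a,b)$ [Isidori, 1999, §10.3].

### 5.1 The Signs of a Realization

**Lemma 1** *In any realization, $W$ is stable if and only if each of its components is stable.*

**Proof:** Order the components so that arcs between them point forward. If the components before $C$ start at rest, they stay at rest, and $C$ evolves as it would if it alone were free. So stability of $W$ implies stability of $C$. The converse is the cascade theorem. □

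**Lemma 2** *Every realization has signs $s\in\{\pm1\}^V$ such that $s_W\delta_W>0$ for every stable regular $W$.*

**Proof:** If $\nabla F_j(x^*)=0$, no regular $W$ contains $j$, and $s_j$ is arbitrary. Otherwise, complete $F_j$ to local coordinates $(F_j,\tau_j)$ on the space of $(x_j,x_{\mathrm{Pa}(j)})$, with $\tau_j(x^*)=0$. Write

$$\Phi_j=\hat\Phi_j(F_j,\;w_j-\psi_j,\;\tau_j).$$

The continuous map $\hat\Phi_j$ vanishes exactly when its first two arguments do. Hence $\Psi_j=\hat\Phi_j(\cdot,\cdot,0)$ has an isolated zero in $\mathbb R^{1+k_j}$. Let $m_j$ be its index.

Let $W$ be regular. Replace each $\tau_j$ by $t\tau_j$, and let $t$ go from $1$ to $0$. This deforms the manipulated vector field without changing its zeros. The result is the product of the maps $\Psi_j$, composed with

$$(x_j,w_j)_{j\in W}\mapsto(F_j,\,w_j-\psi_j)_{j\in W}.$$

Deforming each $\psi_j$ to its value at $x^*$ shows that the last map has index $\operatorname{sign}\det A_W$. So the equilibrium has index $\operatorname{sign}\det A_W\cdot\prod_{j\in W}m_j$. If $W$ is stable, this equals $\prod_{j\in W}(-1)^{1+k_j}$. Take $s_j$ to be the sign of $(-1)^{k_j}m_j$, with either choice if $m_j=0$. □

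### 5.2 Reading a Component from One Residual

From here through Lemma 8, fix a balanced family $\mathcal C$. After replacing $F_j$ by $s_jF_j$, we may assume that $\delta_C>0$ for all $C\in\mathcal C$. Call any feedback set with $\delta_C>0$ *positive*, whether or not it is in $\mathcal C$.

**Lemma 3** *There is a diagonal matrix $\alpha$ with $|\alpha|(|A|+1)\le\frac12$ such that, for every positive $C$, the matrix*

$$B^C=A_C(I-\alpha_CA_C)^{-1}$$

*has $\det(-B^C)>0$ and has no zero entry off the diagonal.*

**Proof:** The bound on $\alpha$ gives $\det(I-\alpha_CA_C)>0$, and hence the first claim. Expand $B^C=\sum_{m\ge0}A_C(\alpha_CA_C)^m$. For $k\ne j$, take a shortest path $k\to i_1\to\dots\to i_m\to j$ in $C$. No other ordering of $i_1,\dots,i_m$ gives a path from $k$ to $j$. So the coefficient of $\alpha_{i_1}\cdots\alpha_{i_m}$ in $B^C_{jk}$ is a product of nonzero entries of $A$. It remains to choose $\alpha$ outside the zero sets of finitely many nonzero analytic functions. □

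Fix such an $\alpha$. Partition the positive integers into infinite sets $I(k,+)$ and $I(k,-)$, $k\in V$. Define the signatures by $g_k(0)=0$ and

$$g_k(\rho)=|\rho|\sum_{l\in I(k,\operatorname{sign}\rho)}2^{-l^2}\sin\!\big(2\pi\,4^{l^2}\log_2|\rho|\big).$$

They are continuous, with $|g_k(\rho)|\le|\rho|$ and $g_k(2\rho)=2g_k(\rho)$. Let $g_k^N$ keep only the terms with $l\le N$. It has the same properties and is globally Lipschitz.

**Lemma 4** *Let $\rho_k,\tilde\rho_k$ be $C^1$ functions of time, and let $b_k,\tilde b_k$ be constants. Suppose that*

$$\sum_k\big[b_kg_k(\rho_k)-\tilde b_kg_k(\tilde\rho_k)\big]$$

*is Lipschitz on an interval. At any interior time where $b_k\rho_k\dot\rho_k\ne0$, we also have $\tilde b_k\tilde\rho_k\dot{\tilde\rho}_k\ne0$. At such a time $\rho_k$ and $\tilde\rho_k$ have the same sign, and $|b_k\rho_k|=|\tilde b_k\tilde\rho_k|$.*

**Proof:** Fix the time $t$. For a function $\varphi$ and $\tau\in\mathbb R$, put

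$$\Delta_l\varphi(\tau)=2^{l^2}\big[\varphi(t+4^{-l^2}\tau)-\varphi(t)\big].$$

If $\varphi$ is Lipschitz, this tends to zero as $l\to\infty$.

Now let $\varphi=g_i(\rho)$, with $\rho$ of class $C^1$. If $\rho(t)=0$, then $\Delta_l\varphi\to0$ because $|g_i(\rho)|\le|\rho|$. Suppose $\rho(t)\ne0$. The terms of $g_i$ with index below $l$ contribute $O(2^{-l^2}\sum_{m<l}2^{m^2})$. Those with index above $l$ contribute $O(2^{l^2}\sum_{m>l}2^{-m^2})$. Both bounds tend to zero. So $\Delta_l\varphi=o(1)$ unless $l\in I(i,\operatorname{sign}\rho(t))$. In that case, for some phase $\phi_l$,

$$\Delta_l\varphi(\tau)=|\rho(t)|\,[\sin(\phi_l+\nu\tau)-\sin\phi_l]+o(1),\qquad \nu=\frac{2\pi\dot\rho(t)}{\rho(t)\ln2}.$$

Apply $\Delta_l$ to the given sum, along a sequence in $I(k,\operatorname{sign}\rho_k(t))$ on which the phases converge modulo $2\pi$. The term $b_kg_k(\rho_k)$ yields a nonconstant sinusoid in $\tau$ of amplitude $|b_k\rho_k(t)|$. Only $\tilde b_kg_k(\tilde\rho_k)$ can cancel it, and cancellation requires all the stated conclusions. □

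For $0<\varepsilon\le1$, a *history* is a positive set $C$ together with a curve $z=(r,q):[-1,0]\to\mathbb R^C\times\mathbb R^C$ such that $q$ is Lipschitz and

$$\dot r=B^C\big(q+\varepsilon g(r)\big). \tag{4}$$

Here $g(r)=(g_k(r_k))_{k\in C}$. Twice a history, or half of one, is again a history.

**Lemma 5** *(a) If one coordinate $r_j$ of a history is constant, then $r$ is constant and $q=-\varepsilon g(r)$.*

*(b) If two histories $(C,z)$ and $(\tilde C,\tilde z)$ have the same nonconstant coordinate $r_j$, then $C=\tilde C$ and $z=\tilde z$.*

**Proof:** (a) Since $\dot r_j=0$, the sum $\sum_kB^C_{jk}g_k(r_k)$ is Lipschitz. Lemma 3, and Lemma 4 with $\tilde b=0$, give $r_k\dot r_k=0$ for every $k\neq j$. So $r$ is constant, and (4) gives $q$.

(b) By (a), no coordinate of $r$ or $\tilde r$ is constant. Subtracting the two expressions for $\dot r_j$ puts us in the situation of Lemma 4, with $b_k=B^C_{jk}$ and $\tilde b_k=B^{\tilde C}_{jk}$. Absent variables have coefficient zero. For $k\in C\setminus\{j\}$ there is a time when $r_k\dot r_k\ne0$, so $k\in\tilde C$. By symmetry, $C=\tilde C$.

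For $k\ne j$, Lemma 4 now says that $r_k\dot r_k$ and $\tilde r_k\dot{\tilde r}_k$ are nonzero on the same nonempty open set, and that $r_k=\tilde r_k$ there. So $r_k^2-\tilde r_k^2$ has zero derivative everywhere, and therefore vanishes. Since $r_k$ is nonconstant, each maximal interval on which $r_k\ne0$ meets that open set. The signs therefore agree too. Thus $r=\tilde r$, and (4) gives $q=\tilde q$. □

### 5.3 The Control Law

The matrices of positive determinant form a path-connected set. For each positive $C$ we can therefore choose a continuous path of **invertible** matrices $\Gamma_C(\theta)$, $0\le\theta\le1$, with

$$\Gamma_C(0)=I,\qquad \Gamma_C(1)=-(B^C)^{-1}.$$

Put $\gamma_C=0$ if $C\in\mathcal C$, and $\gamma_C=2$ otherwise.

Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Given $\beta>0$, measure the motion in a curve by

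$$\mu(z)=\frac{\int_{-1}^0\chi\big(|q|/(\beta|z|)\big)\,|z|\,dt}{\int_{-1}^0|z|\,dt}.$$

The integrand is zero where $z=0$, and $\mu(0)=0$. Let $\theta(z)$ be $4\mu(z)-1$ clipped to $[0,1]$, and set

$$u^*(C,z)=\big(\Gamma_C(\theta(z))-I\big)r(0)+\gamma_C\,\theta(z)\,q(0).$$

Given $\Lambda>0$, let $U_j(C,z)$ be $u_j^*(C,z)$ clipped to $[-\Lambda\|r_j\|,\Lambda\|r_j\|]$. Then $U$ is continuous under uniform convergence, and $U(C,2z)=2U(C,z)$. For a longer curve, write $z_t$ for its restriction to $[t-1,t]$, shifted to $[-1,0]$.

**Lemma 6** *There are positive constants $\beta,\varepsilon,\Lambda,c_0,c,\lambda$, with $\varepsilon\le\frac14$, that have the following property. Let $C$ be positive. Let $z$ be a Lipschitz curve on an interval $[0,T']$ that satisfies (4) and*

$$\dot q=r-q+U(C,z_t)\qquad\text{for }t>1. \tag{5}$$

*Then $|\dot z|\le c_0|z|$ wherever (5) holds. Moreover, for $3\le t_1\le t_2\le T'$,*

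$$\begin{aligned}|z(t_2)|&\le c\,e^{-\lambda(t_2-t_1)}|z(t_1)|&&\text{if }C\in\mathcal C,\\ |z(t_2)|&\ge c^{-1}e^{\lambda(t_2-t_1)}|z(t_1)|&&\text{if }C\notin\mathcal C.\end{aligned}$$

**Proof:** We have $|U(C,z)|\le|u^*(C,z)|\le\text{const}\cdot|z(0)|$. This gives $c_0$, independently of $\beta$, $\Lambda$ and $\varepsilon\le1$. Call a curve *tame* if $|\dot z|\le c_0|z|$ almost everywhere. A tame curve is identically zero or never zero. Along a nonzero tame curve, $t\mapsto\mu(z_t)$ has Lipschitz constant at most $4e^{c_0}$. So $t\mapsto\theta(z_t)$ has Lipschitz constant at most $L=16e^{c_0}$, whatever $\beta$ is.

*Choice of $\beta$.* Consider nonzero tame curves on $[-1,0]$ that satisfy

$$\dot q=\Gamma_C(\vartheta)r+(\gamma_C\vartheta-1)q \tag{6}$$

for some $L$-Lipschitz function $\vartheta$ with values in $[0,1]$. We claim that for small $\beta$ all of them have $\mu\ge\frac12$.

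Otherwise take counterexamples with $\beta\to0$, normalized by $|z(0)|=1$. Along a subsequence, $C$ is fixed and $z$ and $\vartheta$ converge uniformly. In each counterexample, $|q|\le2\beta|z|$ on a set whose measure is bounded below. So the limit $q$ vanishes on a set of positive measure. The limit satisfies (6), and at some time $q=\dot q=0$. There $\Gamma_C(\vartheta)r=0$, so $z=0$. This is impossible for a tame curve with $|z(0)|=1$, and the claim follows.

*Choice of $\varepsilon$.* With $\vartheta=1$ and $v=B^Cq$, equations (4) and (6) read

$$\dot r=v+\varepsilon B^Cg(r),\qquad \dot v=-r+(\gamma_C-1)v. \tag{7}$$

For $\varepsilon=0$, all eigenvalues have real part $-\frac12$ if $C\in\mathcal C$, and $+\frac12$ otherwise. Since $|g(r)|\le|r|$, a quadratic Lyapunov function gives the two stated estimates for (7) when $\varepsilon$ is small. Fix such an $\varepsilon\le\min(\beta,\frac14)$.

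*Choice of $\Lambda$.* The tame histories with $1\le|z(0)|\le2$ and $\mu\ge\frac14$ form a compact set. None of them has $r_j\equiv0$, since Lemma 5(a) would then give $|q|\le\beta|z|$ and $\mu=0$. So $|u_j^*|/\|r_j\|$ is bounded on this set, by some $\Lambda$. When $\mu\le\frac14$ we have $u^*=0$. By scaling, $U=u^*$ on every tame history.

Now let $z$ be as in the statement. It is tame for $t\ge1$, and we may assume that it is nonzero there. For $t\ge2$ we have $U=u^*$, so (6) holds with the $L$-Lipschitz function $\vartheta(t)=\theta(z_t)$. For $t\ge3$ the choice of $\beta$ gives $\theta(z_t)=1$, so (7) holds. □

Fix these constants. The next lemma says that each mechanism can compute its share of the law from its own residual.

**Lemma 7** *For all $R,\eta>0$ and $j\in V$ there is a continuous function $\hat U_j:C[-1,0]\to\mathbb R$ such that:*

1. *$\hat U_j(2\rho)=2\hat U_j(\rho)$ and $|\hat U_j(\rho)|\le\Lambda\|\rho\|$;*
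2. *$\hat U_j$ vanishes on constant functions;*
3. *$|\hat U_j(r_j)-U_j(C,z)|\le2\eta$ for every history with $j\in C$ and $|z|,|\dot z|\le R$.*

**Proof:** If $r_j$ is constant, then $\mu=0$ by Lemma 5(a), and so $U_j=0$. Otherwise $r_j$ determines the history, by Lemma 5(b). Hence $U_j$ is a function of $r_j$ alone. The histories in item 3 form a compact set, so this function is continuous on the compact set of their coordinates $r_j$. Let $K$ be the part of that set where $\|r_j\|\ge\eta/\Lambda$.

Let $X$ be the metrizable space obtained from $C[-1,0]\setminus\{0\}$ by identifying $\rho$ with $2\rho$. The image of $K$ and of the nonzero constants is compact in $X$. On it, $U_j(\rho)/\|\rho\|$, taken to be zero on constants, is well defined and continuous, with values in $[-\Lambda,\Lambda]$. Extend it to $X$ with the same bounds by Tietze's theorem. Multiply by $\|\rho\|$, and put $\hat U_j(0)=0$. The error in item 3 is zero on $K$. Off $K$, both terms have absolute value at most $\eta$. □

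### 5.4 Passing to Finitely Many States

For $\zeta\in\mathbb R^{N+1}$, let $\iota\zeta$ be the piecewise linear function with value $\zeta_i$ at $-i/N$. Choose a globally Lipschitz function $u_j^N$ such that

$$u_j^N(2\zeta)=2u_j^N(\zeta),\qquad |u_j^N(\zeta)-\hat U_j(\iota\zeta)|\le|\zeta|/N .$$

To obtain it, divide $\hat U_j(\iota\zeta)$ by the Euclidean norm of $\zeta$. Approximate the quotient by a smooth function on the compact manifold $(\mathbb R^{N+1}\setminus\{0\})/(\zeta\sim2\zeta)$, and multiply back.

This completes the definition of (3), in terms of $R$, $\eta$ and $N\ge4$.

The equations (3) are a realization. At rest, every $\zeta_{j,i}$ equals $r_j$. Then $|u_j^N|\le|r_j|/4$ and $|q_j|\le|r_j|/4$, so $\dot q_j=0$ forces $r_j=0$. Hence the mechanism is at rest exactly when $r_j=0$, $p_j=x_j$, $q_j=0$ and $\zeta_j=0$.

To treat linear and nonlinear models together, measure $x_C$ and $p$ from an equilibrium value of $x_C$. A *run* of $C$ is a solution of the equations (3), $j\in C$, in which

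$$r=A_Cx+d(t),\qquad |d(t)|\le|x(t)|/N,$$

for some continuous $d$. Runs are preserved by time shifts, by doubling and by halving. For a run, let $\sigma(t)$ be the maximum norm of the whole state, and put $z=(B^Cp,q)$.

**Lemma 8** *One can choose $R$, $\eta$, $N$ and a time $T$ so that the following hold for every positive $C$.*

1. *If $C\in\mathcal C$, every run satisfies $\sigma(2T)\le\sigma(0)/2$.*
2. *If $C\notin\mathcal C$, there are arbitrarily small initial states from which every run on $[0,\infty)$ is unbounded.*

**Proof:** *Uniform bounds.* We have $|\alpha_Cr|\le|x|/2$, so

$$|x(t)|\le\max\Big(|x(0)|,\;2\sup_{[0,t]}|p|\Big).$$

Each $\zeta_{j,i}(t)$ is an average of initial values of the chain and past values of $r_j$. Also $|u_j^N(\zeta)|\le(\Lambda+1)|\zeta|$. Gronwall's inequality gives $\sigma(t)\le c_2e^{c_2t}\sigma(0)$, with $c_2$ independent of $R$, $\eta$ and $N$.

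Thus for each $T$ there is a bound on $|z|$ and $|\dot z|$ over $[0,T+3]$, valid for all runs with $\sigma(0)\le1$. Once $T$ is fixed, we take this bound as $R$.

*Limits.* Fix $\eta$, and take runs of one set $C$ with $\sigma(0)\le1$ and $N\to\infty$. Along a subsequence, $z$ converges uniformly on $[0,T+3]$. The difference $y=x-(I-\alpha_CA_C)^{-1}p$ satisfies

$$\dot y=-N(I-\alpha_CA_C)y+O(1).$$

So $y\to0$ and $r-B^Cp\to0$, uniformly away from $t=0$. The limit curve therefore satisfies (4).

Next, $\zeta_{j,i}(t)$ is the expectation of $r_j(t-\tau)$, where $\tau$ is a sum of $i$ independent exponential variables of mean $1/N$. An initial value of the chain is used instead when $\tau>t$. The variable $\tau$ has mean $i/N$ and variance at most $1/N$. So for $t>1$, the function $\iota\zeta_j(t)$ converges uniformly to the coordinate $r_j$ of the limit history $z_t$. By Lemma 7 and dominated convergence, the limit satisfies (5) with error at most $2\eta$. The same convergence gives

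$$\limsup_{N\to\infty}\sigma(t)\le c_1\|z_t\|\qquad(t>1), \tag{8}$$

where $c_1\ge1$ depends only on $A$ and $\alpha$. If we then let $\eta\to0$, a subsequence of these limit curves converges to an exact solution of (4) and (5). Lemma 6 applies to that solution.

*A special initial state.* For each $C\notin\mathcal C$, fix a small $r_0\ne0$ and take

$$B^Cp=r_0,\qquad A_Cx=r_0,\qquad q=-\varepsilon g(r_0),\qquad \zeta_{j,i}=(r_0)_j .$$

Enlarging $c_1$ if necessary, we have $\sigma(0)\le c_1|z(0)|\le1$. Here $y(0)=0$, and the chains hold a constant past that satisfies (4). Extend the limit curves backward by this constant. The preceding argument then gives (5) for all $t>0$. Hence the final limit curve has $|z(3)|\ge e^{-3c_0}|z(0)|$.

*Choice of constants.* Put

$$\kappa=\frac{\min(1/c,\;e^{-3c_0})}{2c_1}.$$

Let $R_3$ bound $|z(3)|$ for all runs with $\sigma(0)\le1$. Choose $T\ge4$ so that $c_1cR_3e^{-\lambda(T-4)}\le\frac14$ and $e^{\lambda T}\ge3c$. We claim that some pair $(\eta,N)$ has all three of the following properties.

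(a) If $C\in\mathcal C$ and $\sigma(0)\le1$, then $\sigma(T)\le\frac12$.

(b) Suppose $C\notin\mathcal C$, $\frac12\le\sigma(0)\le1$ and $|z(3)|\ge\kappa\sigma(0)$. Then $|z(T+3)|\ge\kappa\sigma(T)$ and $|z(T+3)|\ge2|z(3)|$.

(c) Every run from a special initial state has $|z(3)|\ge\kappa\sigma(0)$.

Suppose that no pair does. Passing to subsequences, we may assume that the same inequality always fails for the same $C$. Let $N\to\infty$ and then $\eta\to0$.

If (a) fails, (8) gives $c_1\|z_T\|\ge\frac12$, while Lemma 6 gives $c_1\|z_T\|\le\frac14$. In case (b), the limit has $|z(3)|\ge\kappa/2$. Lemma 6 gives

$$|z(T+3)|\ge3|z(3)|,\qquad \kappa c_1\|z_T\|\le\tfrac12|z(T+3)|,$$

which with (8) contradicts the failure of either inequality. In case (c), the limit has $|z(3)|\ge2\kappa\sigma(0)$. This proves the claim.

By scaling, (a) says that $\sigma(0)\le2^k$ implies $\sigma(T)\le2^{k-1}$ for every integer $k$. Applying it twice gives item 1. For item 2, start at $2^{-k}$ times the special state. By (c), and by (b) applied repeatedly after rescaling, $|z(mT+3)|\ge2^m|z(3)|>0$ for all $m$. □

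### 5.5 The Classification

**Theorem 1 (stability profiles)** *Let $\mathcal P$ be a set of regular manipulations of an equilibrium model. The following are equivalent.*

1. *$\mathcal P$ is the stability profile of some realization.*
2. *There is a balanced family $\mathcal C$ such that $\mathcal P$ consists of the manipulations whose components all belong to $\mathcal C$.*

*When these hold, the realization can be chosen so that every manipulation in $\mathcal P$ is exponentially stable. It can also be chosen so that each regular manipulation keeps its stability or instability, at the nearby equilibrium, when the imposed values vary near those in $x^*$.*

*If the model is linear, this realization is globally Lipschitz. For all imposed values, the manipulations in $\mathcal P$ are then globally exponentially stable, and no other manipulation has an asymptotically stable equilibrium.*

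**Proof:** Given a realization, let $\mathcal C$ be its family of stable regular feedback sets. It is balanced by Lemma 2, and it determines $\mathcal P$ by Lemma 1.

Conversely, given $\mathcal C$, take the realization (3) with the constants of Lemma 8. Let $W$ be regular. For imposed values near those in $x^*$, the implicit function theorem gives a unique nearby equilibrium. Let $C$ be a component of $W$, and hold all other variables at this equilibrium. Since $F$ is $C^1$, the solutions for $C$ are runs while they stay in a small neighborhood. In a linear model all solutions are runs, with $d=0$, for all imposed values. There are three cases.

If $C\in\mathcal C$, it is exponentially stable by Lemma 8(1), and globally so in the linear case.

If $C\notin\mathcal C$ and $\delta_C>0$, Lemma 8(2) gives solutions that start arbitrarily close to the equilibrium and leave a fixed neighborhood of it.

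If $\delta_C<0$, scale $g^N$ and $u^N$ down to zero. By the rest-state calculation in Section 5.4, this does not change the zeros of the vector field. The resulting field is $C^1$. At $x^*$, its Jacobian has characteristic polynomial

$$(t+N)^{N|C|}\det\!\big[t(t+1)\big((t+N)I-N\alpha_CA_C\big)-NA_C\big].$$

This is negative at $t=0$, and remains so for nearby equilibria. The index is therefore opposite to that of a stable equilibrium, and $C$ is unstable.

By the argument of Lemma 1, $W$ is stable exactly when all its components are in $\mathcal C$. Suppose they are. The Lipschitz bound on the mechanisms, with Gronwall's inequality, gives for each component

$$\sigma(t+2T)\le\tfrac12\sigma(t)+\text{const}\cdot\sup_{[t,\,t+2T]}(\text{deviation of the earlier components}).$$

Induction along the components now gives exponential stability of $W$. In the linear case the estimate is global. □

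**Corollary 1 (parity test)** *A set of regular manipulations can all be stable in one realization if and only if the following obstruction is absent: among their components there are sets $C_1,\dots,C_m$ such that every variable lies in an even number of them and $\delta_{C_1}\cdots\delta_{C_m}<0$. If an obstruction exists, there is one with $m\le n+1$. For rational $A$ and a listed set of manipulations, the test takes polynomial time.*

**Proof:** Write $s_j=(-1)^{a_j}$. Each condition $s_C\delta_C>0$ is a linear equation in $a$ over the field with two elements. Such a system is inconsistent exactly when some of its equations sum to $0=1$. A minimal inconsistent subsystem has at most $n+1$ equations, and Gaussian elimination decides consistency. □

**Corollary 2 (independence)** *Suppose that $G$ is complete and $\delta_W>0$ for all $W$. Then every set of manipulations is the stability profile of some realization.*

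**Proof:** Every nonempty set is a feedback set, and every family is balanced with $s_j=1$. □

This applies, for instance, to a linear structural equation model with arbitrarily weak feedback between all pairs of variables. Knowing the stability of all the other manipulations then says nothing about the remaining one.

The last theorem shows that the exponentially stable realizations of Theorem 1 cannot in general be made differentiable.

**Theorem 2 (differentiable mechanisms do not suffice)** *No realization of the model (2) by $C^1$ mechanisms makes all four of $\{1,2\}$, $\{3,4\}$, $\{1,2,3\}$ and $\{1,3,4\}$ exponentially stable.*

**Proof:** Suppose that one does. Then the four Jacobians have all their eigenvalues in the open left half-plane. Write the linearization of mechanism $j$ as

$$\dot v_j=J_jv_j+\sum_{i\in\mathrm{Pa}(j)}b_{ji}x_i,\qquad x_j=e^{\mathsf T}v_j,$$

where $e$ is the first coordinate vector. Define a polynomial matrix $M$ by

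$$M_{jj}(t)=\det(tI-J_j),\qquad M_{ji}(t)=-e^{\mathsf T}\operatorname{adj}(tI-J_j)\,b_{ji}\quad(i\in\mathrm{Pa}(j)),$$

with all other entries zero. By Sylvester's determinant identity, the characteristic polynomial under manipulation $W$ is $\det M_W(t)$. So the four determinants are positive for all $t\ge0$.

We first find $M(0)$. Each $j$ lies in one of the four sets, and the Jacobian for that set is invertible. Hence $D\Phi_j$ is onto, and its kernel contains no nonzero vector with only hidden coordinates. This kernel is the tangent space of the rest set, which lies over the hyperplane $F_j=0$. By dimension, the kernel projects onto that hyperplane. Row $j$ of $M(0)$ annihilates the projection, so it equals $a_j$ times row $j$ of $-A$, for some real $a_j$.

Positivity of the four determinants says that $a_1a_2$, $a_3a_4$, $a_1a_2a_3$ and $a_1a_3a_4$ are positive. So every $a_j$ is positive, and therefore $M_{11}(0)<0$ and $M_{33}(0)<0$.

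Both $M_{11}$ and $M_{33}$ are monic, so there is a first $t>0$ at which one of them vanishes. At that point both are at most zero. If $M_{11}(t)=0$, then

$$\det M_{\{1,2,3\}}(t)=M_{33}(t)\det M_{\{1,2\}}(t)\le0.$$

If $M_{33}(t)=0$, then

$$\det M_{\{1,3,4\}}(t)=M_{11}(t)\det M_{\{3,4\}}(t)\le0.$$

Either is a contradiction. □

## 6 Discussion

### 6.1 What an Equilibrium Model Can Tell Us

Suppose that a modeler knows the equations of a linear equilibrium model and their assignment to variables. Suppose also that some manipulations have been seen to be stable. Theorem 1 says exactly what follows about a new manipulation.

- It must be stable if each of its components has occurred in a stable manipulation.
- It must be unstable if it is not regular, or if adding its components to the observed ones fails the parity test.
- In every other case, both outcomes occur in realizations that agree with the equations and with the observed stability.

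The theorem also connects the two failures found by Dash and Druzdzel [2002], the reversal of arcs and instability. Consider a linear model that is recursive, so that its equations have a unique matching to variables they contain. If this matching is the assignment by mechanisms, then $G$ is acyclic and the feedback sets are singletons with nonzero determinants. Some realization is then stable under every manipulation. If the two assignments differ, then some $A_{jj}$ is zero, and fixing all variables except $x_j$ is unstable in every realization.

### 6.2 Future Directions

The construction uses compactness and gives no bound on the number of hidden states. It shows what the equilibrium equations fail to rule out; it does not suggest that physical mechanisms resemble (3). It would be useful to know which profiles remain possible with a prescribed number of hidden states, or with physical restrictions such as passivity. Theorem 2 leaves open whether smooth mechanisms suffice when convergence need not be exponential. Finally, our classification for nonlinear equations is local and omits singular manipulations. A global version would have to describe how stability can change as the imposed values move far from equilibrium.

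## References

[Belabbas, 2013] M.-A. Belabbas. Sparse stable matrices. arXiv:1304.3478.

[Belabbas *et al.*, 2026] M.-A. Belabbas, V. Bivziuk, D. Liberzon, and V. Zharnitsky. Stability of non-autonomous linear systems with restricted connectivity. arXiv:2612.14074.

[Blom and Mooij, 2023] T. Blom and J. M. Mooij. Causality and independence in perfectly adapted dynamical systems. *Journal of Causal Inference*, 11. arXiv:2101.11885.

[Boyd and Chua, 1985] S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Transactions on Circuits and Systems*, 32.

[Campo and Morari, 1994] P. J. Campo and M. Morari. Achievable closed-loop properties of systems under decentralized control: conditions involving the steady-state gain. *IEEE Transactions on Automatic Control*, 39.

[Dash and Druzdzel, 2002] D. Dash and M. J. Druzdzel. Caveats for causal reasoning with equilibrium models. Manuscript, University of Pittsburgh, October 2002.

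[Desai *et al.*, 2026] S. Desai, M. Parimi, and N. Singh. Feedback, condensation and induced confounding: a causal framework for dynamical and engineered systems. arXiv:2611.39852.

[Fisher and Fuller, 1958] M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proceedings of the Cambridge Philosophical Society*, 54.

[Grosdidier *et al.*, 1985] P. Grosdidier, M. Morari, and B. R. Holt. Closed-loop properties from steady-state gain information. *Industrial and Engineering Chemistry Fundamentals*, 24.

[Isidori, 1999] A. Isidori. *Nonlinear Control Systems II*. Springer.

[Joly, 2012] R. Joly. Observation and inverse problems in coupled cell networks. *Nonlinearity*, 25. arXiv:1103.1720.

[Khargonekar *et al.*, 1985] P. P. Khargonekar, K. Poolla, and A. Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. *IEEE Transactions on Automatic Control*, 30.

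[Kobayashi *et al.*, 1978] H. Kobayashi, H. Hanafusa, and T. Yoshikawa. Controllability under decentralized information structure. *IEEE Transactions on Automatic Control*, 23.

[Krasnosel'skii and Zabreiko, 1984] M. A. Krasnosel'skii and P. P. Zabreiko. *Geometrical Methods of Nonlinear Analysis*. Springer.

[Mooij *et al.*, 2013] J. M. Mooij, D. Janzing, and B. Schölkopf. From ordinary differential equations to structural causal models: the deterministic case. In *Proceedings of UAI 2013*. arXiv:1304.7920.

[Niederlinski, 1971] A. Niederlinski. A heuristic approach to the design of linear multivariable interacting control systems. *Automatica*, 7.

[Poças *et al.*, 2026] D. Poças, G. Ramos, and S. Pequito. Graphical stability conditions for sparse matrix spaces: a two-sided gap. arXiv:2611.36120.

[Samuelson, 1947] P. A. Samuelson. *Foundations of Economic Analysis*. Harvard University Press.
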